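# Integer Dilations of the Moduli of Smoothness and Convexity of a Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real Banach space of dimension at least two, with modulus of smoothness $\rho_E$ and modulus of convexity $\delta_E$. It is shown that $\rho_E(n\tau)\le n^2\rho_E(\tau)$ for all $\tau>0$ and all positive integers $n$. For each $c>0$, the supremum of $\rho_E(c\tau)/\rho_E(\tau)$ over all such $E$ and $\tau$ is $c^2+\{c\}(1-\{c\})$, where $\{c\}$ is the fractional part. The companion inequality $\delta_E(n\varepsilon)\ge n^2\delta_E(\varepsilon)$, $n\varepsilon\le2$, holds for the convex envelope of $\delta_E$. For $\delta_E$ itself it fails, for each $n\ge2$, in some uniformly convex and uniformly smooth plane. An application to an iteration for zeros of monotone mappings is given.

**Mathematics Subject Classification:** 46B20, 52A21, 47J25

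**Keywords:** modulus of smoothness, modulus of convexity, doubling inequality, monotone mapping

## 1 Introduction

Let $E$ be a real Banach space with $\dim E\ge2$. Its moduli of smoothness and convexity are
$$\rho_E(\tau)=\sup\Big\{\frac{\|x+\tau y\|+\|x-\tau y\|}2-1:\ \|x\|=\|y\|=1\Big\},$$
$$\delta_E(\varepsilon)=\inf\Big\{1-\frac{\|x+y\|}2:\ \|x\|=\|y\|=1,\ \|x-y\|=\varepsilon\Big\}.$$

Camara, Sene and Djitte [3] approximate zeros of a bounded maximal monotone map $A:E\to E^*$, for $E$ uniformly convex and uniformly smooth, by
$$x_{k+1}=J^{-1}\big(Jx_k-\lambda_kAx_k-\lambda_k\theta_k(Jx_k-Jx_1)\big),\tag{1.1}$$
where $J$ is the normalized duality map. Their hypotheses, such as $\delta_E^{-1}(\lambda_kM_0)\le\gamma_0\theta_k$, place constants inside the modulus. These constants contain a number $L$, quoted from [2] as $1<L<1.7$. The underlying proof of Alber and Notik [1] shows that $L$ enters only when the argument of the modulus is rescaled, through the following result.

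**Theorem 1.1 (Figiel [6]).** *There is an absolute constant $L<3.18$ such that, for $c\ge1$, $\tau>0$ and $0<c\varepsilon\le2$,*
$$\rho_E(c\tau)\le Lc^2\rho_E(\tau),\qquad c^2\delta_E(\varepsilon)\le4L\,\delta_E(c\varepsilon).$$

This suggests a question: *for which factors $c$ can the argument be rescaled with no loss, in every space and at every scale?*

Lindenstrauss [8] proved that $\limsup_{\tau\to0}\rho_E(2\tau)/\rho_E(\tau)\le4$. Guirao and Hájek [7] showed that Figiel's conditions describe moduli of convexity up to equivalence. Neither result answers the question. Exact quadratic scaling inequalities are known for gauges of uniformly convex functions [11] and, with integer factors, for second differences of functions [4]. The telescoping proof of the latter does not apply to $\rho_E$, because the intermediate points $x+k\tau y$ may lie inside the unit ball.

We show that, for $\rho_E$, the lossless factors $c\ge1$ are exactly the integers, and we find the exact loss for every other factor. In particular $\rho_E(2\tau)\le4\rho_E(\tau)$ always. This cannot follow from improving $L$, since $L=1$ is impossible. For $\delta_E$, by contrast, no integer $n\ge2$ is lossless. To our knowledge these results are new.

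The proof builds a polygon in the dual ball over a given chord. The asymmetry of Birkhoff orthogonality lowers this polygon, and pushing its vertices outward raises it. A global estimate of the asymmetry (Lemma 3.2) shows that the second effect always compensates for the first.

## 2 Preliminaries

Let $\tilde\delta_E$ be the largest lower semicontinuous convex minorant of $\delta_E$ on $[0,2]$.

**Lemma 2.1 (Lindenstrauss [8], Nordlander [10]; see [9, §1.e]).** *The function $\rho_E$ is convex, $\rho_E(\tau)\ge\sqrt{1+\tau^2}-1$, and*
$$\rho_E(\tau)=\sup\Big\{\tfrac12\|p+q\|+\tfrac\tau2\|p-q\|-1\Big\},$$
*where $p,q$ range over either the unit ball or the unit sphere of $E^*$. Moreover, $\tilde\delta_E(\varepsilon)=\sup_{\tau\ge0}\{\tau\varepsilon/2-\rho_{E^*}(\tau)\}$.*

**Lemma 2.2.** *Let $\sigma,r>0$, $\kappa=\sqrt{r/2}$ and $s=\sigma/\sqrt{2r}$. Let $U:[0,\Lambda]\to\mathbb R$ be nonincreasing, with*
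$$U(y)\ge\tfrac12\big(U(y-w)+U(y+w)\big)+\sigma w-r$$
*whenever $0\le y-w\le y+w\le\Lambda$. Then $U(0)-U(\Lambda)\ge\frac12x(x-2\kappa)$ for $0\le x\le s\Lambda$.*

**Proof.** By monotonicity we may assume $x=s\Lambda$. Put $Y=\sigma\Lambda/r=x/\kappa$ and divide $[0,\Lambda]$ into $j$ equal parts. The decrement of $U$ over part $i+1$ is at least $2i(\sigma\Lambda/j-r)$. Hence $U(0)-U(\Lambda)\ge r(j-1)(Y-j)$. For an integer $j\ge1$ within $\frac12$ of $(Y+1)/2$, this is at least $rY(Y-2)/4=\frac12x(x-2\kappa)$. □

For $n\ge2$ and $0\le\omega<1$, define on sequences $(y_k)_{|k|\le n}$
$$(\mathcal Ly)_k=y_k-\tfrac{1+\omega}2y_{k+1}-\tfrac{1-\omega}2y_{k-1}\qquad(|k|<n).$$
The minimum principle holds: if $\mathcal Ly\ge0$ inside an interval of integers and $y\ge0$ at its ends, then $y\ge0$ on it. Let $\mathcal G(F)$ be the value $y_0$ of the solution of $\mathcal Ly=F$, $y_{\pm n}=0$. Let $N=(N_k)\ge0$ be the solution for $F=1$, and put
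$$f_k=\tfrac13k(n^2-k^2),\qquad c_k=\tfrac12(f_{k+1}-f_{k-1})=\tfrac13(n^2-1)-k^2,\qquad C=\mathcal G(c).$$
The next lemma is a computation from the gambler's ruin problem [5].

**Lemma 2.3.** *If $\omega>0$, then $n^2-N_0=2\omega^2C$, $\ \mathcal G(N)=N_0^2-C$, and $N_k\le n^2-k^2$ for $0\le k\le n$.*

**Proof.** From $\mathcal Lf=k-\omega c$ and $\mathcal L(n^2-k^2)=1+2\omega k$ we get $\mathcal G(k)=\omega C$ and the first identity.

Write $\omega=\tanh\alpha$. The sequence $\psi_k=\omega N_k+k$ satisfies $\mathcal L\psi=0$ and $\psi_{\pm n}=\pm n$. Thus $\psi_k=K-K'e^{-2\alpha k}$ with $K=n\coth2n\alpha$, and $\omega N_0=n\tanh n\alpha$. Since $\mathcal L(k\psi_k-n^2)=\omega(\psi_k-2K)$,
$$\omega\mathcal G(\psi)=2K\omega N_0-n^2=\omega^2N_0^2 .$$
As $\mathcal G(\psi)=\omega\mathcal G(N)+\omega C$, the second identity follows. Finally, $\tanh n\alpha\le n\tanh\alpha$ gives $N_0\le n^2$. Apply the minimum principle to $n^2-k^2-N_k$ on $[0,n]$. □

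## 3 Main results

Fix $\sigma>0$, put $r=\rho_E(\sigma)$, and define $\kappa,s$ as in Lemma 2.2. Let $B$ be the closed unit ball of $E^*$. Lemma 2.1 gives $s^2\le1+\kappa^2$ and
$$\Big\|\frac{p+q}2\Big\|\le1-\Big(\frac\sigma2\|p-q\|-r\Big)\qquad(p,q\in B).\tag{3.1}$$
For unit vectors $a,b\in E^*$, put $T=\frac12\|a-b\|$, $d=1-\frac12\|a+b\|$ and $X=\sigma T/r$. We shall show that no integer $n$ satisfies
$$n\ge2,\qquad X\ge2n-1,\qquad d<D:=r(nX-n^2).\tag{H}$$

Assume (H), and put $t=sT=\kappa X$. Since $X\ge3$ and $T\le1$,
$$\kappa\le\frac t3,\qquad t\le s\le1+\frac{t^2}{18},\qquad t^2\le\frac98,\qquad0<d<D\le\frac{t^2}2.\tag{3.2}$$
Let $m=(a+b)/2$, $e=m/(1-d)$ and $v=(a-b)/(2T)$. The unit vectors $e,v$ are independent, and from now on we work in their span. Choose a functional $\xi$ with $\|\xi\|=\xi(v)=1$. After interchanging $a$ and $b$ if necessary, $\xi(e)\ge0$. Put
$$\Gamma=s\xi(e),\qquad\omega=\sigma\xi(e)=2\kappa\Gamma,\qquad W=s\xi(a)=(1-d)\Gamma+t\le s.$$
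Then
$$\omega X=2t\Gamma\le\frac{2t(1-t+t^2/18)}{1-t^2/2}\le\frac23,\tag{3.3}$$
the last step being $(1-\frac32t)^2+t^2(\frac14-\frac t6)\ge0$.

Set $w=T/n$ and $\beta=\sigma w-r$, so that $D=n^2\beta$ and $r\le2\beta$. The function
$$h(u)=\max\{y:\ m+uv+ye\in B\}$$
is concave on its domain, nonnegative on $[-T,T]$, and $h(0)=d$. Finally, let $\ell$ be the linear functional with $\ell(e)=1$ and $\ell(v)=0$, and put
$$\nu=\max\{\ell(z):z\in B,\ \xi(z)\le0\},\qquad M=(1-d)/\nu.$$

**Lemma 3.1.** *Under (H), $h(kw)\ge\beta N_k$ for $|k|\le n$. Moreover,*
$$M\ge\min\Big\{\frac{4-2t^2}{4+t^2},\ 1-\frac23t^2\Big\},\tag{3.4}$$
$$W\le s-\tfrac12s^3M_0^2+s^2M_0\kappa\qquad(0\le M_0\le M).\tag{3.5}$$

**Proof.** Write $h_k=h(kw)$. Apply (3.1) to the points of the graph of $h$ over $(k\pm1)w$, use $\|p-q\|\ge\xi(p-q)$, and translate their midpoint in the direction $e$. This gives
$$h_k-\tfrac12(h_{k+1}+h_{k-1})\ge\beta+\tfrac\omega2(h_{k+1}-h_{k-1}).\tag{3.6}$$
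If the right side is negative, (3.6) follows from concavity instead; the same remark applies to the similar steps below. Thus $\mathcal Lh\ge\beta$, and the first assertion follows.

Sum (3.6) over $0\le k<n$ with weights $2(n-k)$, and use $h_k\ge d(1-k/n)$ for $k\ge0$. We obtain
$$(n+1)d-nh_{-1}\ge n(n+1)\beta-n\omega h_{-1}.$$
Since $\beta>d/n^2$, and $(3n+1)\omega\le1+3/n$ by (3.3),
$$h_{-1}\le d\,\frac{1-n^{-2}}{1-\omega}\le d\Big(1+\frac1{3n}\Big).$$

Let $z=\nu e+uv$ attain $\nu$. Then $u\le0$ and $\nu\le1-d+h(u)$. If $u\ge-w$, concavity gives $h(u)\le d(1+|u|/T)\le\frac32d$, so $M\ge(1-d)/(1+d/2)$. If $u<-w$, concavity gives $\nu\le1+|u|d/(3T)$. We may assume $M\le1$. Then $Mz=m+Muv\in B$, so $M|u|\le T$ and $1-d=M\nu\le M+d/3$. As $d\le t^2/2$, (3.4) holds in both cases.

Finally, $U(y)=\max\{\xi(z):z\in B,\ \ell(z)=\nu y\}$ is concave on $[0,M]$ and at most $U(0)=1$, hence nonincreasing. Let $p,q$ be maximizers at $y+w'$ and $y-w'$. Then $\xi(p-q)\le0$, so $\|p-q\|\ge\ell(p-q)/\nu=2w'$. By (3.1), translating their midpoint in the direction $v$ shows that $U$ satisfies Lemma 2.2. Since $\xi(a)\le U(M)$, the choice $x=sM_0$ gives (3.5). □

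**Lemma 3.2.** *Under (H), $\ \Gamma\le\frac12-\frac3{10}(t-\kappa)$.*

**Proof.** Suppose not. Then
$$s\ge W>P(t,\kappa):=t+\big(1-\tfrac12t^2\big)\big(\tfrac12-\tfrac3{10}(t-\kappa)\big).$$
The function $P(t,0)=0.5+0.7t-0.25t^2+0.15t^3$ is increasing. It exceeds $0.63$, $0.8$ and $1$ at $t=0.2$, $0.5$ and $0.85$ respectively. Also
$$P(t,t/3)=0.5+0.7t+0.1t(1-2t)(1-t/2)=0.55+0.6t+0.1(t-1)^2(t-0.5).\tag{3.7}$$
If $M_0\le M$ and $s^2M_0\ge0.3$, the right side of (3.5) grows with $\kappa$ at least as fast as $P$. Hence
$$P(t,t/3)<s-\tfrac12s^3M_0^2+\tfrac13s^2M_0t.\tag{3.8}$$
We also need
$$x-\tfrac12x^3+yx^2\le0.545+0.82y\qquad(x\ge0,\ 0\le y\le\tfrac14).\tag{3.9}$$
This is linear in $y$, and the maxima of the left side for $y=0$ and $y=\frac14$ are $(2/3)^{3/2}<0.545$ and $\frac34$.

*Case 1: $t\le0.2$.* Here $W>\frac12(1+t)$, so $s\xi(b)=W-2t>\frac12(1-3t)>0$. Consider the concave function $V(y)=\max\{\ell(z):z\in B,\ \xi(z)=y\}$.

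The line $\xi=\xi(b)$ contains the interior point $\xi(b)v$ and the boundary point $b$ of $B$. So $V(\xi(b))=1-d\le V(\xi(a))$. Therefore $V$ is nondecreasing on $[-1,\xi(b)]$, and $\nu$ is attained at some $z_0$ with $\xi(z_0)=0$.

By (3.1), translating midpoints in the direction $z_0$ shows that $y\mapsto V(\xi(b)-y)/\nu$ satisfies Lemma 2.2 on $[0,\xi(b)]$. With $x=\frac12(1-3t)$ we get
$$M\ge1+\tfrac18(1-3t)(1-\tfrac{13}3t)\ge1.$$
Multiply (3.5), with $M_0=M$, by $M$ and use (3.9):
$$\tfrac9{16}+\tfrac1{24}t+\tfrac{13}{16}t^2\le\tfrac12(M+t)\le MW\le0.545+0.274t.$$
The first expression minus the last is a quadratic with positive leading coefficient and negative discriminant, a contradiction.

*Case 2: $0.2\le t\le0.5$.* By (3.4) we may take $M_0=1-\frac34t^2$. Then $s^2M_0>0.63^2\cdot0.81>0.3$, and (3.7)–(3.9) give
$$(1-\tfrac34t^2)(0.5+0.7t)<0.545+0.274t.$$
But the left side is concave and exceeds the right side at both endpoints.

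*Case 3: $0.5\le t\le0.85$.* Put $\bar s=1+t^2/18$, $x_0=1.25-0.84t$ and $M_0=x_0/\bar s$. The functions $1.01\frac{4-2t^2}{4+t^2}$ and $\bar s(1-\frac23t^2)$ are concave here and exceed $x_0$ at both endpoints. Since $\bar s>1.01$, (3.4) gives $M_0\le M$. Also $s^2M_0>0.64\cdot0.5$, so (3.8) holds.

The right side of (3.8) increases with $s$ on $[0,\bar s]$: its derivative is $1-\frac32x^2+\frac23tx>0$, where $x=sM_0\le0.83$. Put $Y=\frac12x_0(x_0-\frac23t)\ge-0.013$. Then
$$0.55+0.6t<\bar s(1-Y)\le\bar s-Y+0.001.$$
Expanding gives $0.33-0.867t+0.577t^2<0$. The discriminant is negative, a contradiction.

*Case 4: $t\ge0.85$.* We have $P(t,\kappa)<s\le1+\kappa^2/2$. But $P(t,\kappa)-1-\kappa^2/2$ is concave in $\kappa$, and it is positive at $\kappa=0$ and, by (3.7), at $\kappa=t/3$. □

We can now prove the main theorem.

**Theorem 3.3.** *Let $E$ be a real Banach space with $\dim E\ge2$. For all $\sigma>0$ and all positive integers $n$,*
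$$\rho_E(n\sigma)\le n^2\rho_E(\sigma).$$

**Proof.** By Lemma 2.1 we must show $d\ge r(nX-n^2)$ for all unit vectors $a,b$ and all $n$. It suffices to treat an $n$ maximizing the right side. For $n=1$ this is (3.1). A maximizer $n\ge2$ satisfies $X\ge2n-1$. So we assume (H) and derive a contradiction. If $\omega=0$, Lemma 3.1 already gives $d\ge\beta N_0=D$. Let $\omega>0$.

*Step 1: a numerical inequality.* Put $\mu=4\Gamma^2=2\omega^2/r$. We claim that
$$\mu\Big(1+D+\tfrac23\sigma w(n-1)(n-2)\Big)+2\omega(n-1)\le1.\tag{3.10}$$
Let $S=t-\kappa=\kappa(X-1)<10/9$. Then $2\omega(n-1)\le2\Gamma S$, and
$$D+\tfrac23\sigma w(n-1)(n-2)\le r\Big(\frac{X^2}4+\frac{(X-1)(X-3)}3\Big)\le\frac7{12}r(X-1)^2=\frac76S^2.$$
By Lemma 3.2, $2\Gamma\le1-0.6S$. So the left side of (3.10) is at most
$$1-S\Big(0.2+0.24S-\tfrac76S(1-0.6S)^2\Big).$$
The function $S(1-0.6S)^2$ is concave on $[0,10/9]$, and its tangent at $0.4$ lies below $0.15+0.22S$ there. The bracket is therefore nonnegative, which proves (3.10).

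*Step 2: a polygon of height $D$.* Put
$$\lambda=\frac{\mu\beta}{1-\mu\beta N_0},\qquad\bar F=\frac\beta{1-\mu D},\qquad\Lambda=2(n-1)\bar F.$$
Then $\lambda\le\mu\bar F\le\beta$ and $\beta+\lambda D\le\bar F$. Since $c_k\ge-\frac23(n-1)(n-2)$ for $|k|<n$, multiplying (3.10) by $\bar F$ gives
$$\beta+\lambda\sigma wc_k\ge\lambda+\omega\Lambda.\tag{3.11}$$
Define
$$u_k=w(k+\lambda f_k),\qquad F_k=\beta+\lambda\sigma wc_k-\lambda(D-\beta N_k),$$
and let $\mathcal Ly=F$, $y_{\pm n}=0$. As $\lambda n^2\le D<1$, we have $|u_k|\le T$. By (3.11), $F_k>\omega\Lambda$, so $y\ge0$. Lemma 2.3 and $\sigma w=\beta+r$ give
$$y_0=\beta N_0+\lambda C(r-2\omega^2\beta N_0)=\beta(N_0+2\omega^2C)=D.\tag{3.12}$$

For $k\ge0$ we have $F_k\le\beta+\lambda D\le\bar F$, because $\sigma w\le3\beta$ and $N_k\le n^2$. The minimum principle on $[0,n]$ yields $y_k\le\bar F(n^2-k^2)$ there. So $\Delta_k=\frac12(y_{k+1}-y_{k-1})$ satisfies $\Delta_{n-1}\ge-\Lambda$. The equation $\mathcal Ly=F$ implies
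$$(1-\omega)\Delta_{k-1}=(1+\omega)\Delta_k+F_k+F_{k-1}.$$
Backward induction now gives $\Delta_k\ge-\Lambda$ for all $|k|<n$.

*Step 3: the polygon lies in $B$.* Let $\vartheta\in[0,1]$ be maximal such that $\vartheta y_k\le h(u_k)$ for all $k$. The points
$$p_k=m+u_kv+\vartheta y_ke,\qquad z_k=m+kwv+\beta N_ke$$
belong to $B$, the latter by Lemma 3.1. For $|k|<n$, (3.11) gives
$$R_k:=\tfrac\sigma2\xi(p_{k+1}-p_{k-1})-r=\beta+\lambda\sigma wc_k+\omega\vartheta\Delta_k\ge\lambda.$$
By (3.1) and the triangle inequality,
$$\tfrac12(p_{k+1}+p_{k-1})+\lambda z_k+(R_k-\lambda)e\in B.$$
The $v$-coordinate of this point is $\frac12(u_{k+1}+u_{k-1})+\lambda kw=u_k$. Comparing $e$-coordinates and using $d<D$, we find
$$h(u_k)\ge\tfrac\vartheta2(y_{k+1}+y_{k-1})+R_k-\lambda(d-\beta N_k)\ge\vartheta y_k+(1-\vartheta)F_k.$$
Since $F_k>0$, maximality forces $\vartheta=1$. Thus $d=h(u_0)\ge y_0=D$, contradicting (H). □

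For $c\ge0$ and $j=\lfloor c\rfloor$, put
$$\Phi(c)=(2j+1)c-j(j+1)=c^2+\{c\}(1-\{c\}).$$

**Corollary 3.4.** *Let $\dim E\ge2$ and $c,\tau>0$. Then $\rho_E(c\tau)\le\Phi(c)\rho_E(\tau)$. For every $c$ the factor $\Phi(c)$ is best possible, even among uniformly convex and uniformly smooth planes. Moreover, $\tilde\delta_E(n\varepsilon)\ge n^2\tilde\delta_E(\varepsilon)$ for positive integers $n$ with $0\le n\varepsilon\le2$.*

**Proof.** The first inequality follows from Theorem 3.3 and the convexity of $\rho_E$. The last follows from
$$\tilde\delta_E(n\varepsilon)=\sup_\tau\{n^2\tau\varepsilon/2-\rho_{E^*}(n\tau)\}.$$

For sharpness, let the unit ball be the regular polygon with vertices $(\cos k\theta,\sin k\theta)$, where $\theta=\pi/(2i)$ and $i\ge2$ is an integer. By convexity and symmetry we may take $x=(1,0)$ in the definition of $\rho$. For $\tau=\sin\theta$, the points $x\pm\tau y$ have polar angles in $[-\theta,\theta]$, where the norm is $z_1+|z_2|\tan(\theta/2)$. Hence $\rho(\tau)\le1-\cos\theta$. Taking $y=(0,1)$ gives
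$$\rho(c\tau)\ge\frac{\cos(j+\frac12)\theta+c\tau\sin(j+\frac12)\theta}{\cos(\theta/2)}-1=\Phi(c)\frac{\theta^2}2+O(\theta^4).$$
Let $\theta\to0$. Since $\rho$ depends continuously on the norm, the polygons may be replaced by smooth strictly convex approximations. □

The convex envelope cannot be omitted from Corollary 3.4.

**Theorem 3.5.** *For every integer $n\ge2$ there are a uniformly convex and uniformly smooth plane $E$ and $\varepsilon\in(0,2/n)$ such that $\delta_E(n\varepsilon)<n^2\delta_E(\varepsilon)$.*

**Proof.** Let $R=20n^3$ and $\varepsilon=2/(3R)$. Take the octagon with vertices $\pm(R\pm n,1)$ and $\pm(3R,\pm\zeta)$. Replace its four oblique sides by nearly straight circular arcs, keeping convexity, central symmetry and all eight corners. Call this unit ball $B_0$. Choose $\zeta>0$ so small that its vertical sides have norm length less than $\varepsilon$.

For small $\alpha>0$, put $\eta=R\alpha$ and write $[x,y]=(R+x,1+\alpha y)$. Then
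$$(1+\alpha)[x,y]=[x+\eta+\alpha x,\ 1+(1+\alpha)y].$$
Define
$$a_k=(n+k)(n-k-\tfrac12)\ \ (-n\le k<n),\qquad a_n=0,\qquad b_k=(n^2-k^2)\Big(\frac{2k}3+\frac1{4n}\Big).$$
Let $H$ be piecewise affine on $[-n,n]$, with nodes $x_k=k+a_k\eta$ and values $n^2-x_k^2+b_k\eta$. Replace the top side of $B_0$ by the graph $[x,H(x)]$, and the bottom side symmetrically. For small $\alpha$ this gives a convex unit ball $B_\alpha$. On a fixed cone around the horizontal axis, its norm is $|z_1|/(3R)$. For bounded $\theta$ with $|k+\theta\eta|\le n$,
$$H(k+\theta\eta)=n^2-k^2+\big(b_k-2k\theta-|\theta-a_k|\big)\eta+O(\eta^2).\tag{3.13}$$

We claim that $\delta(\varepsilon)\ge\alpha/(1+\alpha)$ for small $\alpha$. Otherwise, violating chords accumulate as $\alpha\to0$ at a boundary segment of $B_0$ of length $\varepsilon$. By symmetry we may suppose that it lies in the top side. Extend $H$ slightly so that it describes the adjacent boundary arcs. The violating chords then have ends $[x\pm1,H(x\pm1)]$ with $|x|\le n-1+o(1)$, and
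$$Q(x):=H(x+\eta+\alpha x)-1-\frac{1+\alpha}2\big(H(x+1)+H(x-1)\big)<0.$$

The slopes of $H$ have size at most $2n$ inside $[-n,n]$, and size of order $1/\alpha$ outside. So $Q$ increases with $|x|$ just beyond $n-1$, and we may assume $|x|\le n-1$. There $Q$ is piecewise affine, with breakpoints of the form $k+\theta\eta$, $\theta$ bounded. At these points and at $\pm(n-1)$, (3.13) gives
$$Q\ge\Big(\frac1{4n}+\frac{|\theta-a_{k+1}|+|\theta-a_{k-1}|}2-|\theta+1-a_k|\Big)\eta-4n^2\alpha+O(\alpha^2).$$
For $k\le n-2$, the terms with absolute values have nonnegative sum, since $a_k-1=\frac12(a_{k+1}+a_{k-1})$. For $k=n-1$ we have $\theta\le0$, and their sum is $n/2$. Thus $Q\ge n^2\alpha+O(\alpha^2)>0$, which proves the claim.

The chord with ends $[\pm n,0]$ has length $n\varepsilon$ and midpoint $[0,0]$. By (3.13), $H(n^2\eta)=n^2-\frac n4\eta+O(\eta^2)$. So $(1+n^2\alpha)[0,0]=[n^2\eta,n^2]$ lies outside $B_\alpha$, and
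$$\delta(n\varepsilon)\le1-\|[0,0]\|<\frac{n^2\alpha}{1+n^2\alpha}<n^2\delta(\varepsilon).$$

Finally, approximate this norm by smooth strictly convex norms, with moduli $\delta_i$. Renormalize the ends of the long chord, and let $n\varepsilon_i$ be its new length. By compactness, $\liminf\delta_i(\varepsilon_i)\ge\delta(\varepsilon)$. Hence the strict inequality persists for large $i$. □

## 4 Application and example

Corollary 3.4 separates the step size in (1.1) from the sizes of the iterate and of the residual, without a boundedness assumption. Write $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$.

**Corollary 4.1.** *Let $E$ be uniformly convex and uniformly smooth, with $\dim E\ge2$. Let $A:E\to E^*$ be monotone with $Ax^*=0$, and let $\lambda_k,\theta_k\in(0,1)$. Put $g_k=Ax_k+\theta_k(Jx_k-Jx_1)$. Then (1.1) satisfies*
$$\phi(x^*,x_{k+1})\le(1-\lambda_k\theta_k)\phi(x^*,x_k)+\lambda_k\theta_k\phi(x^*,x_1)+\lambda_k^2\|g_k\|^2+\big(4\|g_k\|^2+\|x_k\|^2\big)\rho_{E^*}(\lambda_k).$$

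**Proof.** For $u=Jx\ne0$, the definition of $\rho_{E^*}$ gives
$$\|u-\lambda g\|-\|u\|\le-\frac{\lambda\langle x,g\rangle}{\|x\|}+2\|x\|\,\rho_{E^*}\Big(\frac{\lambda\|g\|}{\|x\|}\Big).$$
The left side has absolute value at most $\lambda\|g\|$, and $\Phi(c)\le c^2+\frac14$. Therefore
$$\|u-\lambda g\|^2\le\|u\|^2-2\lambda\langle x,g\rangle+\lambda^2\|g\|^2+\big(4\|g\|^2+\|x\|^2\big)\rho_{E^*}(\lambda),$$
which also holds for $u=0$. Insert this in $\phi(x^*,x_{k+1})$. Then use $\langle x_k-x^*,Ax_k\rangle\ge0$ and
$$2\langle x^*-x_k,Jx_k-Jx_1\rangle=\phi(x^*,x_1)-\phi(x^*,x_k)-\phi(x_k,x_1).\qquad\square$$

**Example 4.2.** Let $n$ be a positive integer with $n^2\ge M_0$, and let $0<\gamma_0\theta_k\le2$. By Corollary 3.4, any step size $\lambda_k\le\tilde\delta_E(\gamma_0\theta_k/n)$ satisfies $\lambda_kM_0\le\delta_E(\gamma_0\theta_k)$, the smallness condition of [3]. By Theorem 3.5, this implication can fail if $\tilde\delta_E$ is replaced by $\delta_E$.
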